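# Minimax Adaptive Filtering for Set-Valued Observations: Sharp Rates for Any Number of Anonymized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each of $n$ times, an analyst receives the outputs of $L$ linear systems as an unordered set. The noise has zero mean and second moment at most $\sigma^2$, and is otherwise unknown. Krishnamurthy proposed a consistent adaptive filter for this problem, based on symmetric polynomials. How accurately can the parameters be estimated? We determine the minimax root mean square error jointly in $n$ and $L$, up to factors that depend only on the dimension and on bounds for the input. It is $\sigma n^{-1/(2L)}/L$ for $L\le\log n$, it is $\sigma\log(eL/\log n)/\log n$ for $\log n\le L\le n$, and it is $\sigma$ for $L\ge n$. The parameters need not be bounded or separated. The upper bound uses a new inversion of the symmetric transform and, for large $L$, a nonlinear lifting of the observations. The lower bound holds for every bounded input sequence, even if all systems share one known noise density.

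*Keywords:* adaptive filtering, anonymization, symmetric transform, minimax rate, permutation mixture.

## I. Introduction

If the outputs of $L$ linear systems are labeled, then $n$ observations determine each parameter to accuracy $n^{-1/2}$, whatever the value of $L$. How much of this accuracy survives when the labels are erased?

We use the model of Krishnamurthy [1]. System $l\in[L]=\{1,\dots,L\}$ has parameter $\theta^o_l\in\mathbb R^D$ and output

$$y_l(k)=\psi(k)\theta^o_l+v_l(k),\qquad k=1,\dots,n. \tag{1}$$

The $D\times D$ input matrices $\psi(k)$ are known. At time $k$ only the set $y(k)=\{y_1(k),\dots,y_L(k)\}$ is observed. All sets are counted with multiplicity. We use the following assumptions.

- **(A1)** The $v_l(k)$ are independent over $l$ and $k$, with $\mathbb Ev_l(k)=0$ and $\mathbb E|v_l(k)|^2\le\sigma^2$.
- **(A2)** The law of $v_l(k)$ may depend on $l$, but not on $k$.
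- **(A3)** $\|\psi(k)^{-1}\|\le\kappa$ for all $k$.

*Aim.* The error in estimating $\theta^o=\{\theta_1^o,\dots,\theta^o_L\}$ is measured by the matching distance

$$d(\theta,\bar\theta)^2=\min_{\pi}\frac1L\sum_{l}|\theta_l-\bar\theta_{\pi(l)}|^2,$$

where $\pi$ ranges over permutations. We seek the minimax risk

$$\mathcal R(n,L)=\inf_{\hat\theta}\,\sup\,\big(\mathbb E\,d(\hat\theta,\theta^o)^2\big)^{1/2}.$$

The supremum is over all parameter sets and all noise laws satisfying (A1) and (A2).

*Remarks.* (i) Random inputs that are independent of the noise are handled by conditioning. If they are iid and invertible with positive probability, then a fixed fraction of them satisfy (A3) for some $\kappa$, and the others can be discarded.

(ii) We write $|\cdot|$ for the Euclidean norm and $a'$ for the transpose of $a$. The constants $C,C_0,C_1,C_2$ are universal. The constants $c_D,C_D>0$ depend only on $D$ and may change from line to line.

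### Estimation without Data Association. Earlier Work

Kamen [2] introduced symmetric measurement equations for target tracking. Krishnamurthy [1] brought them to adaptive filtering. His main result, [1, Theorem 2], asserts consistency of a least mean squares filter that runs on the coefficients of a symmetric polynomial. The accompanying covariance analysis is asymptotic, keeps $L$ fixed, and diverges as two parameters approach each other.

Rates are known for neighboring models with a *known* noise law. These include finite mixtures [3], [4] and Gaussian observations under a group action [5], [6]. The closest result is due to Hundrieser, Manole, Litskevich and Munk [7]. They obtain the rate $n^{-1/(2L)}$ for deconvolving a uniform measure on $L$ points of a compact set, with constants that depend on $L$. The exponent for fixed $L$ is therefore familiar. For sums of Bernoulli variables, Diakonikolas, Kane and Stewart [8, Proposition 14] show that parameter accuracy $\delta\geq 1/L$ requires $2^{\Omega(1/\delta)}$ samples. To our knowledge, the joint dependence on $n$ and $L$ in model (1) has not been determined, even for $D=1$.

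We borrow several ideas. The signal and noise expansion is from [1]. That $m$ moments give resolution $1/m$ is used in [9], and localized moment matching appears in [10]. Fourier smoothing of transport distances is classical; see [11]. Our lower bound uses the cosine configurations of [8], an orthogonal expansion of the kind used for permutation mixtures in [12], and the privacy blanket of [13].

### A. Main Idea. Fourier Inversion and Lifting

Take $D=1$ and $\psi(k)=1$, and average the polynomials $\prod_l(s+y_l(k))$ over time. At distance $r\le\sigma$ from the true roots, the average has relative error of at most about $(\sigma/r)^L/\sqrt n$. Its individual roots can therefore be wrong by $r\approx\sigma n^{-1/(2L)}$.

At a constant multiple of this distance, however, the relative error is exponentially small in $L$. A contour integral then gives the Fourier transform of the parameter set up to frequency $L/r$. This determines the set to accuracy $r/L$.

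When $L\gg\log n$, we can afford only $m$ moments, where $m\log(eL/m)\approx\log n$. They resolve a fraction $1/m$ of the diameter of the parameter set, and that diameter is unbounded. We therefore append a thermometer code to each observation before applying the transform. The extra coordinates give $m$ moments *within every cell of width $\sigma$*, without assigning any observation to a system.

For $n\ge3$ define

$$\rho(n,L)=n^{-1/(2L)}\min\Big\{1,\frac{\log(eL/t)}{t}\Big\},\qquad t=\min\{L,\log n\}. \tag{2}$$

**Result 1** (Summary of Theorems 2 and 3). *Suppose $\|\psi(k)\|\le\kappa$ and $\|\psi(k)^{-1}\|\le\kappa$ for all $k$. Then, for all $n\ge3$ and $L\ge1$,*

$$c_D\,\kappa^{-1}\sigma\rho(n,L)\le\mathcal R(n,L)\le C_D\,\kappa\sigma\rho(n,L).$$

| Number of systems | Order of $\mathcal R(n,L)/\sigma$ |
|---|---|
| $L\le\log n$ | $n^{-1/(2L)}/L$ |
| $\log n\le L\le n$ | $\log(eL/\log n)/\log n$ |
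| $L\ge n$ | $1$ |

In particular, uniformly consistent estimation is possible if and only if $\log L=o(\log n)$.

### B. Main Results and Organization

1. Sec. II treats scalar observations. Theorem 1 gives an explicit inverse transform that gains a factor of order $L$ over the inverse used in [1].
2. Sec. III contains the main result, Theorem 2. It gives finite-sample bounds in every dimension and attains the rate (2).
3. Sec. IV gives the matching lower bound, Theorem 3, and the sharp rate for Gaussian inputs.

All proofs are in the Appendix.

## II. Optimal Filtering with Scalar Anonymized Observations

In Secs. II and III we choose units so that $\kappa\sigma=1$. In general units, every error bound is multiplied by $\kappa\sigma$. Put $x_l(k)=\psi(k)^{-1}y_l(k)$. The set $x(k)$ is observable, and

$$\mathbb Ex_l(k)=\theta_l^o,\qquad\mathbb E|x_l(k)-\theta^o_l|^2\le1 .$$

### A. Symmetric Transform and Smoothing Kernel

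For $D=1$, let $S\{\alpha\}(s)=\prod_l(s+\alpha_l)$. With pseudo-observations $z(k)=S\{x(k)\}$, run the filter

$$\lambda(k)=\lambda(k-1)+\epsilon_k\big(z(k)-\lambda(k-1)\big),\qquad\epsilon_k=\max\{1/k,\epsilon\}, \tag{3}$$

where $0\le\epsilon\le1$. As in [1], this is a stochastic gradient algorithm for a convex quadratic objective in the polynomial coefficients. The choice $\epsilon=0$ gives $\epsilon_n=1/n$, while $\epsilon>0$ gives an eventually constant step size.

One function serves both as our smoothing kernel and as the noise density in the lower bound. Let

$$\phi(y)=\frac{y-\sin y}{y^3}=\frac14\int_{-1}^1(1-|\tau|)^2e^{i\tau y}d\tau,\qquad p_1=\frac{\phi^2}{\int\phi^2},\qquad p(y)=\prod_{i=1}^Dp_1(y_i).$$

The density $p_1$ is positive, even and entire, and $\sqrt{p_1}$ is integrable. Its Fourier transform vanishes outside $[-2,2]$. By Plancherel's theorem its variance is $20/3$.

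For $\Omega>0$, the *kernel of bandwidth $\Omega$* is $K(x)=\nu^Dp(\nu x)$, where $\nu=\Omega/(2\sqrt D)$. Its Fourier transform vanishes for $|\omega|>\Omega$, and

$$h:=\Big(\int|x|^2K(x)\,dx\Big)^{1/2}\le 6D/\Omega. \tag{4}$$

### B. Main Result. Explicit Inverse Transform

Factor $\lambda(n)(s)=\prod_j(s+\zeta_j)$ over $\mathbb C$. Let $\mathcal K$ be the entire extension of the distribution function of $K$. Define

$$\hat N(x)=\sum_{j=1}^L\mathcal K(x-\zeta_j),\qquad\hat\theta_l=\min\{x\in\mathbb R:\hat N(x)=l-\tfrac12\}. \tag{5}$$

On the real line $\hat N$ is real and continuous, with limits $0$ and $L$. Hence $\hat\theta$ is well defined.

**Theorem 1.** *Let $D=1$, and assume (A1) and (A3). Let $0<\delta<1$, and suppose that $r:=27(\epsilon_n/\delta)^{1/(2L)}\le1$. Use bandwidth $\Omega=L/r$ in (5). Then, for every $\theta^o$,*

$$\mathbb P\big(d(\hat\theta,\theta^o)\le12\,r/L\big)\ge1-\delta .$$

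*Discussion.* 1. As in [1], the inverse starts by factoring one polynomial, and the factors are not fed back into (3).

2. The inverse in [1] returns the real parts of the $\zeta_j$. This loses a factor of order $L$. To see this, let $L\ge3$, $\theta^o=\{0,\dots,0\}$, $\psi(k)=1$ and $\epsilon=0$, with iid noise of unit variance. By the central limit theorem, $\sqrt n\,\lambda(n)(n^{-1/(2L)}s)$ converges in law to $s^L+Z$, where $Z$ is standard normal. The limiting roots form a regular polygon. So $n^{1/(2L)}$ times the error of the real parts converges in law to $|Z|^{1/L}/\sqrt2$, which has no factor $1/L$.

## III. Optimal Filtering with Vector Anonymized Observations

### A. Symmetric Transform and its Lifting

For a set of vectors $\alpha=\{\alpha_1,\dots,\alpha_L\}$ we use the classical Chow form

$$S\{\alpha\}(s,u)=\prod_{l=1}^L(s+u'\alpha_l). \tag{6}$$

An average of such products need not factor. We invert it by minimizing the following discrepancy, where $b\ge1$, $s\in\mathbb C$ and $u$ is real:

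$$\Delta_b(\lambda,\alpha)=\sup_{s,\ |u|\le1}\ \frac{|\lambda(s,u)-S\{\alpha\}(s,u)|}{\prod_l(|s+u'\alpha_l|+b)-\prod_l|s+u'\alpha_l|}. \tag{7}$$

**Plain filter.** Run (3) with the transform (6). Output a set $\hat\theta$ that minimizes $\Delta_1(\lambda(n),\cdot)$ to within $\sqrt{\epsilon_n}$.

For large $L$ we lift the observations. Let $g(\tau)=\min\{1,\max\{0,\tau\}\}$ and

$$G(x)=\big(x,\ (g(x_i-j))_{i\in[D],\,j\in\mathbb Z}\big).$$

Since $\sum_j|g(\tau-j)-g(\bar\tau-j)|=|\tau-\bar\tau|$, we have

$$|G(x)-G(\bar x)|^2\le2|x-\bar x|^2. \tag{8}$$

For lifted vectors, $u$ in (6) and (7) ranges over finitely supported vectors. Call a lifted vector $(\vartheta,(a_{ij}))$, with $\vartheta\in\mathbb R^D$, *admissible* if $a_{ij}\in[0,1]$ is nonincreasing in $j$ and

$$a_{ij}\le(j-\vartheta_i)^{-2}\ \text{ for }j>\vartheta_i,\qquad1-a_{ij}\le(\vartheta_i-j-1)^{-2}\ \text{ for }j+1<\vartheta_i. \tag{9}$$

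By Chebyshev's inequality, $\mathbb EG(x_l(k))$ is admissible. Its first block is $\theta^o_l$.

**Lifted filter of order $m$.**

1. Divide $[-1,1]^{D\times D}$ into $J^{D^2}$ equal cubes, where $J=\lfloor n^{1/(2D^2)}\rfloor$. Keep the times at which $\psi(k)^{-1}/\kappa$ lies in the most populated cube.
2. Over these times, run (3) with $\epsilon=0$ on $z(k)=S\{G(x_1(k)),\dots,G(x_L(k))\}$. Call the result $\lambda$.
3. Let $b=\lceil L/m\rceil$. Minimize $\Delta_b(\lambda,\cdot)$ to within $1/n$ over sets of $L$ admissible vectors, and output their first blocks.

The function (7) is Borel, so both approximate minimizers can be chosen universally measurable [14, Proposition 7.50].

### B. Main Result. Minimax Estimator for $\theta^o$

**Theorem 2.** *Assume (A1) and (A3).*

1. *(Uniform bound.) There are universal constants $C$ and $C_0$ such that, if $\epsilon_n\le C_0^{-L}$, the plain filter satisfies*
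$$\big(\mathbb E\,d(\hat\theta,\theta^o)^2\big)^{1/2}\le C\,\frac{\min\{D,L\}}{L}\,\epsilon_n^{1/(2L)}\qquad\text{for every }\theta^o.$$

2. *(Fixed parameters.) For each fixed $\theta^o$, the plain filter satisfies $\mathbb E\,d(\hat\theta,\theta^o)^2=O(\sqrt{\epsilon_n})$. If the $\theta_l^o$ are distinct, then $\mathbb E\,d(\hat\theta,\theta^o)^2=O(\epsilon_n)$.*

3. *(All $n$ and $L$.) Assume also (A2), and let $n\ge3$. If $n\ge C_0^L$, use the plain filter with $\epsilon=0$. Otherwise put $m=\lfloor c_Dt/\log(eL/t)\rfloor$, with $c_D$ sufficiently small. Use the lifted filter of order $m$ if $m\ge4$, and output $x(1)$ if $m<4$. Then*
$$\big(\mathbb E\,d(\hat\theta,\theta^o)^2\big)^{1/2}\le C_D\,\rho(n,L)\qquad\text{for every }\theta^o.$$

### C. Discussion of Theorem 2

*Comparison with [1].* Statement 2 gives consistency, and mean square error $O(\epsilon)$ at distinct parameters. It also gives a rate at repeated parameters. Statements 1 and 3 are uniform over all parameter sets. Statements 1 and 2 allow the noise laws to change over time.

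*Choice of transform.* The two-variable transform of [1] restricts (6) to $u=(1,\tau,\dots,\tau^{D-1})$. Statement 2 of [1, Theorem 2] expresses this transform of $\{\psi\theta_l\}$ linearly in that of $\{\theta_l\}$. That relation can fail when $D\ge3$.

For example, take $L=2$ and $D=3$, and let $\psi$ swap the first two coordinates. The first transform has the coefficient $\theta_{12}\theta_{22}$. In the second, this monomial occurs only within $\theta_{11}\theta_{23}+\theta_{12}\theta_{22}+\theta_{13}\theta_{21}$. We invert the input first and do not need such a relation.

*Computation.* The recursion is linear. Its state is finite in the lifted case as well, because code coordinates that agree on all observations enter only through the sum of their $u$ variables. The minimization of (7) is nonconvex, and is needed only when an estimate is requested. We do not claim that it can be done in time polynomial in $L$.

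## IV. Unavoidable Loss in Accuracy due to Anonymity

We return to general units.

**Theorem 3.** *Let all $v_l(k)$ be iid copies of $\sigma Z/\sqrt{20D/3}$, where $Z$ has density $p$. Let $\hat\theta$ be any estimator, which may use this law, and put $\mathcal E=\sup_{\theta^o}(\mathbb E\,d(\hat\theta,\theta^o)^2)^{1/2}$.*

1. *For every nonzero input sequence,*
$$\mathcal E\ge\frac{c_D\,\sigma}{L}\Big(\sum_{k=1}^n\|\psi(k)\|^{2L}\Big)^{-1/(2L)}.$$

2. *If $n\ge3$ and $\|\psi(k)\|\le\kappa$ for all $k$, then $\mathcal E\ge c_D\,\kappa^{-1}\sigma\rho(n,L)$.*

Theorems 2 and 3 give Result 1. They also settle the case of Gaussian inputs, which are used in the numerical examples of [1].

**Corollary 1.** *Let the entries of the $\psi(k)$ be iid standard normal. For $n\ge C_D$ and each $L$, with probability at least $0.9$ over the inputs,*

$$c_D\,\sigma\rho(n,L)/\sqrt t\le\mathcal R(n,L)\le C_D\,\sigma\rho(n,L)/\sqrt t .$$

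## V. Conclusions

Symmetric measurements attain the minimax rate for every sample size and every number of anonymized systems, once the transform is suitably lifted and inverted. No bounded input sequence improves the order of this rate. The sharp dependence on $D$, and a polynomial-time inverse in the vector and lifted cases, remain open.

## Appendix. Proofs of Theorems

### A. Four Lemmas

Write $\Phi_\alpha(\omega)=\sum_le^{i\omega'\alpha_l}$. Throughout, $\lambda$ is a weighted average of transforms, so it is monic of degree $L$ in $s$.

**Lemma 1.** *Let $\lambda=\sum_k\gamma_kS\{\alpha_1+w_1(k),\dots,\alpha_L+w_L(k)\}$, where $\sum_k\gamma_k=1$ and the $w_l(k)$ are square summable. For nonempty $I\subseteq[L]$, put $\xi_I=\sum_k\gamma_k\bigotimes_{l\in I}w_l(k)$. Then*

$$\Delta_b(\lambda,\alpha)\le\Xi_b:=\Big(\sum_{I\neq\emptyset}b^{-2|I|}|\xi_I|^2\Big)^{1/2}.$$

*For the plain filter, with $\alpha=\theta^o$, we have $\mathbb E\,\Xi_1^2\le2^L\epsilon_n$.*

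*Proof.* Expanding the products gives

$$\lambda-S\{\alpha\}=\sum_{I\ne\emptyset}\langle\xi_I,u^{\otimes|I|}\rangle\prod_{l\notin I}(s+u'\alpha_l).$$

The denominator in (7) equals $\sum_{I\ne\emptyset}b^{|I|}\prod_{l\notin I}|s+u'\alpha_l|$, and $|\xi_I|\le b^{|I|}\Xi_b$. This proves the first claim.

The weights in (3) are $\gamma_k=\epsilon_k\prod_{k<j\le n}(1-\epsilon_j)$. They sum to one because $\epsilon_1=1$. They are nondecreasing because $1/\epsilon_k-1\le1/\epsilon_{k-1}$. Hence $\sum_k\gamma_k^2\le\gamma_n=\epsilon_n$. By (A1), the tensors $\bigotimes_{l\in I}w_l(k)$ are independent over $k$, have mean zero, and have second moment at most one. So $\mathbb E|\xi_I|^2\le\epsilon_n$. ∎

**Lemma 2.** *Let $r>0$. Suppose that $\Delta_b(\lambda,\alpha)\le X$ and $\eta:=X((1+b/r)^L-1)\le1/2$. For a unit vector $u$, write $\lambda(s,u)=\prod_j(s+\zeta_j)$. Then every entire function $f$ satisfies*

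$$\Big|\sum_jf(\zeta_j)-\sum_lf(u'\alpha_l)\Big|\le2Lr\eta\sup_{|\operatorname{Im}s|\le r}\Big|\frac{df}{ds}\Big|. \tag{10}$$

*If also $\Delta_b(\lambda,\bar\alpha)\le X$, then*

$$|\Phi_\alpha(\omega)-\Phi_{\bar\alpha}(\omega)|\le4L\eta\,r|\omega|\,e^{r|\omega|}. \tag{11}$$

*Proof.* Let $U$ be the union of the open discs of radius $r$ about the real points $-u'\alpha_l$. Outside $U$, (7) gives $|\lambda/S\{\alpha\}-1|\le\eta$. So all zeros of $\lambda(\cdot,u)$ lie in $U$. Moreover, the principal logarithm of $\lambda/S\{\alpha\}$ is analytic near $\partial U$ and has modulus at most $2\eta$ on $\partial U$.

By the residue theorem, the difference in (10) equals

$$\frac1{2\pi i}\oint_{\partial U}f(-s)\,d\log(\lambda/S\{\alpha\}).$$

Integrating by parts gives (10), since $\partial U$ has length at most $2\pi rL$. For (11), apply (10) to both sets with $u=\omega/|\omega|$ and $f(s)=e^{i|\omega|s}$. ∎

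Given sets $\theta,\bar\theta$ and a nonnegative $L\times L$ matrix $\Pi$, define its *mass* as $\sum\Pi_{lj}$ and its *cost* as $\sum\Pi_{lj}|\theta_l-\bar\theta_j|^2$.

**Lemma 3.** *(a) If $\Pi$ has row and column sums at most one and mass at least $L-\frac12$, then $L\,d(\theta,\bar\theta)^2\le2\operatorname{cost}(\Pi)$.*

*(b) Let $F=\sum_l\mu_lK(\cdot-\theta_l)$ and $\bar F=\sum_j\bar\mu_jK(\cdot-\bar\theta_j)$, with nonnegative weights. There is a matrix $\Pi$ with row sums at most $\mu_l$, column sums at most $\bar\mu_j$, mass $\int\min\{F,\bar F\}$, and cost at most $2h^2\sum_l(\mu_l+\bar\mu_l)$.*

*Proof.* (a) A nonnegative matrix with row and column sums at most one is a convex combination of partial permutation matrices [15]. Those that are not full permutations have mass at most $L-1$. So the full permutations carry weight at least $1/2$, and each costs at least $Ld^2$.

(b) With the convention $0/0=0$, take

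$$\Pi_{lj}=\int\frac{\mu_lK(x-\theta_l)\,\bar\mu_jK(x-\bar\theta_j)}{\max\{F(x),\bar F(x)\}}\,dx .$$

The claims about sums and mass follow directly. For the cost, use $|\theta_l-\bar\theta_j|^2\le2|x-\theta_l|^2+2|x-\bar\theta_j|^2$ under the integral. ∎

**Lemma 4.** *There is a universal $C_1\ge1$ with the following property. Let $D_0=\min\{D,2L\}$. If $|\Phi_\theta(\omega)-\Phi_{\bar\theta}(\omega)|\le(2LC_1^{D_0})^{-1}$ for all $|\omega|\le\Omega$, then $d(\theta,\bar\theta)\le17D_0/\Omega$.*

*Proof.* Both sets lie in a subspace of dimension $D_0$, so we may assume $D=D_0$. Put $C_1=\max\{1,\|p_1\|_2\|\sqrt{p_1}\|_1\}$. By scaling, $\|K\|_2\|\sqrt K\|_1\le C_1^D$.

Take all weights equal to one in Lemma 3(b). Hölder's inequality and Plancherel's theorem give

$$\|F-\bar F\|_1^{3/2}\le\|F-\bar F\|_2\int|F-\bar F|^{1/2}\le\frac{\|K\|_2}{2LC_1^D}\cdot2L\|\sqrt K\|_1\le1 .$$

So $\Pi$ has mass at least $L-\frac12$ and cost at most $4Lh^2$. Lemma 3(a) gives $d^2\le8h^2$, and (4) completes the proof. ∎

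### B. Proof of Theorem 1

By Lemma 1 and Markov's inequality, $\Xi_1^2\le2^L\epsilon_n/\delta$ with probability at least $1-\delta$. On this event, Lemma 2 applies with

$$\eta\le\Xi_1(2/r)^L\le(2\sqrt2/27)^L.$$

Fourier inversion gives $|K(s)|\le(\Omega/\pi)e^{r\Omega}$ for $|\operatorname{Im}s|\le r$. Let $N(x)=\sum_l\mathcal K(x-\theta_l^o)$. By (10),

$$\sup_x|\hat N(x)-N(x)|\le\frac2\pi L^2\Big(\frac{2\sqrt2\,e}{27}\Big)^L<\frac14 .$$

Hence $N(\hat\theta_l)\in[l-\frac34,l-\frac14]$.

Order the $\theta^o_l$ increasingly, and let $Q=N^{-1}$. On one of the intervals $(l-1,l-\frac34)$ and $(l-\frac14,l)$ we have $|Q-\theta_l^o|\ge|\hat\theta_l-\theta^o_l|$. Therefore

$$\sum_l|\hat\theta_l-\theta_l^o|^2\le4\sum_l\int_{l-1}^l|Q(\tau)-\theta^o_l|^2d\tau\le4Lh^2 .$$

For the last step, the sum of integrals is the cost of the monotone coupling of $\sum_l\delta_{\theta^o_l}$ with its convolution by $K$. That coupling is optimal, while adding independent noise of density $K$ costs $Lh^2$. Thus $d\le2h\le12r/L$. ∎

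### C. Proof of Theorem 2

**Statement 1.** Put $X=\Xi_1+\sqrt{\epsilon_n}$. Both $\theta^o$ and $\hat\theta$ have discrepancy at most $X$, and $\mathbb EX^2\le4\cdot2^L\epsilon_n$.

Choose a universal $C_2$ such that $C_2^L\ge8L^3(2eC_1^2)^L$ for all $L$. Set $Y=C_2^LX$ and $r=\max\{Y,Y^{1/L}\}$. Then $\max\{r^{-1},r^{-L}\}=1/Y$, so in Lemma 2

$$\eta\le2^LX/Y\le(8L^3e^LC_1^{2L})^{-1}.$$

By (11), the hypothesis of Lemma 4 holds with $\Omega=L/r$. Hence

$$d(\hat\theta,\theta^o)\le\frac{17D_0}{L}\max\{Y,Y^{1/L}\}. \tag{12}$$

With $C_0=8C_2^2$ we have $\mathbb EY^2\le C_0^L\epsilon_n\le1$. Jensen's inequality now gives

$$\mathbb E\max\{Y^2,Y^{2/L}\}\le\mathbb EY^2+(\mathbb EY^2)^{1/L}\le2C_0\epsilon_n^{1/L},$$

which proves the statement.

**Statement 2.** Here implied constants may depend on $\theta^o$, $L$ and $D$. Fix a small $X_0>0$. If $X>X_0$, then (12) gives $d=O(X)$.

Suppose $X\le X_0$. By (12), we can label $\hat\theta$ so that each $\hat\theta_l$ lies in a small neighborhood of $\theta_l^o$. Taking $|s|\le1$ in (7) shows that the coefficients of $S\{\hat\theta\}$ and $S\{\theta^o\}$ differ by $O(X)$.

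By Newton's identities, each power sum $\sum_l(u'\theta_l)^j$ is a polynomial in these coefficients. Powers of linear forms span all polynomials. So, for each fixed polynomial $f$,

$$\sum_lf(\hat\theta_l)-\sum_lf(\theta^o_l)=O(X).$$

Taking $f(x)=\prod_a|x-a|^2$, with $a$ ranging over the distinct elements of $\theta^o$, gives $d^2=O(X)$. If all parameters are distinct, take also $f(x)=(x-\theta_l^o)_i\prod_{j\ne l}|x-\theta^o_j|^2$. This gives $(\hat\theta_l-\theta^o_l)_i=O(X+d^2)=O(X)$.

Thus $d^2=O(X+X^2)$ always, and $d=O(X)$ for distinct parameters. Taking expectations proves the statement.

**Statement 3.** The main step is the following deterministic bound.

**Lemma 5.** *Let $4\le m\le L$, $b=\lceil L/m\rceil$ and $W=(eL/m)^m$. Let $\alpha,\bar\alpha$ be sets of $L$ admissible vectors, with first blocks $\theta,\bar\theta$. If $\Delta_b(\lambda,\alpha)\le X$ and $\Delta_b(\lambda,\bar\alpha)\le X$, then*

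$$d(\theta,\bar\theta)\le C_D/m+W^{C_D}X .$$

*Proof.* Each of $e^m$, $L$ and $b^m$ is at most $W$.

*Step 1. Reduction to small $X$.* Take $r=C_DbL^3(1+X)$ with $C_D$ large. Then $\eta\le2XbL/r\le2/(C_DL^2)$. Apply (11) to frequencies supported on the first block, and then apply Lemma 4 with $\Omega=1/r$. This gives $d\le W^{C_D}(1+X)$.

For any $A$ depending only on $D$, this proves the lemma when $X\ge W^{-A}$. So assume $X<W^{-A}$, where $A\ge2$ is chosen in Step 5.

*Step 2. Low frequencies.* From now on let $r=b^2$. Then $\eta\le e^mX\le1/2$.

Consider a finite linear combination $f$ of exponentials $e^{i\omega'(\cdot)}$ on the lifted space. Call the sum of the moduli of its coefficients its *size*, and the largest $|\omega|$ its *bandwidth*. Under products, size is submultiplicative and bandwidth is subadditive. If $f$ has size at most $(6r)^{3Dm}$ and bandwidth at most $3Dm/r$, then (11) gives

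$$\Big|\sum_lf(\alpha_l)-\sum_lf(\bar\alpha_l)\Big|\le\eta_1:=W^{C_D}X. \tag{13}$$

This constant $C_D$ does not depend on $A$.

*Step 3. A partition of unity.* Define

$$\beta(a)=\frac12+\frac{\sin((a-\frac12)/r)}{2\sin(1/(2r))},\qquad H(a)=\sum_{j=m}^{2m-1}\binom{2m-1}{j}\beta(a)^j(1-\beta(a))^{2m-1-j}.$$

On $[0,1]$, $\beta$ increases from $0$ to $1$, with $\beta(a)\le2a$ and $\beta(1-a)=1-\beta(a)$. The value $H(a)$ is the probability of a majority of successes in $2m-1$ trials with success probability $\beta(a)$. So $H$ is increasing, and a union bound gives

$$H(a)\le(8a)^m,\qquad1-H(a)\le(8(1-a))^m. \tag{14}$$

For an admissible vector $(\vartheta,(a_{ij}))$ and a cell $c\in\mathbb Z^D$, let

$$\mu(c)=\prod_{i=1}^D\big(H(a_{i,c_i-1})-H(a_{i,c_i})\big).$$

Both $\beta$ and $1-\beta$ have size at most $2r$ and bandwidth $1/r$. Hence $\mu(c)$, as a function of the lifted vector, has size at most $(4r)^{2Dm}$ and bandwidth at most $2Dm/r$.

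The weights $\mu(c)$ form the law of a random lattice point with $\mathbb P(c_i>j)=H(a_{ij})$. For $\tau\ge6$, (9) and (14) give

$$\mathbb P(|c_i-\vartheta_i|>\tau)\le2\big(8/(\tau-1)^2\big)^m\le2(6/\tau)^{2m}.$$

Integration yields $\mathbb E|c_i-\vartheta_i|^m\le3\cdot6^m\le8^m$. By Minkowski's inequality,

$$\sum_c\mu(c)\,|\vartheta-c|^j\le(8D)^j,\qquad1\le j\le m. \tag{15}$$

Write $\mu_l(c)$ and $\bar\mu_l(c)$ for the weights of $\alpha_l$ and $\bar\alpha_l$. By (13),

$$\Big|\sum_l\mu_l(c)-\sum_l\bar\mu_l(c)\Big|\le\eta_1. \tag{16}$$

*Step 4. High frequencies within a cell.* Let $\Omega=m/(16eD)$ and $|\omega|\le\Omega$. Put

$$z=\exp\Big(\frac{i\omega'(\vartheta-c)}{mr}\Big),\qquad T=\sum_{j<m}\binom{mr}{j}(z-1)^j .$$

The function $T$ has size at most $(2er)^m$ and bandwidth at most $m/r$. So (13) applies to $\mu(c)T$. Taylor's formula for $z^{mr}$ along the chord from $1$ to $z$, which lies in the closed unit disc, gives

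$$|e^{i\omega'(\vartheta-c)}-T|\le\binom{mr}{m}|z-1|^m\le\frac{(\Omega|\vartheta-c|)^m}{m!}\le\Big(\frac{|\vartheta-c|}{16D}\Big)^m.$$

Consequently,

$$\sup_{|\omega|\le\Omega}\Big|\sum_l\mu_l(c)e^{i\omega'\theta_l}-\sum_l\bar\mu_l(c)e^{i\omega'\bar\theta_l}\Big|\le\eta_1+\delta_c, \tag{17}$$

where $\delta_c=(16D)^{-m}\sum_l\big(\mu_l(c)|\theta_l-c|^m+\bar\mu_l(c)|\bar\theta_l-c|^m\big)$. By (15), $\sum_c\delta_c\le2L\,2^{-m}$.

*Step 5. Smoothing.* Let $\mathcal C$ be the set of cells within distance $32DL$ of some $\theta_l$. By (15) and Markov's inequality,

$$\sum_l\sum_{c\notin\mathcal C}\mu_l(c)\le\tfrac14. \tag{18}$$

Since $|\mathcal C|\le W^{C_D}$, we can choose $A$ so that $|\mathcal C|\eta_1\le2^{-m}$.

Let $K$ have bandwidth $\Omega$, so that $h\le C_D/m$. Let $F_c,\bar F_c$ be the functions in Lemma 3(b) for the weights $\mu_l(c),\bar\mu_l(c)$. Fourier inversion and (17) give $\|F_c-\bar F_c\|_\infty\le m^D(\eta_1+\delta_c)$. Use this bound where $|x-c|\le m^2$, and use Chebyshev's inequality with (15) elsewhere. We obtain

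$$E:=\sum_{c\in\mathcal C}\|F_c-\bar F_c\|_1\le(2m^3)^D(1+2L)2^{-m}+\frac{2L(64D^2+h^2)}{m^4}\le\frac{C_DL}{m^4}.$$

*Step 6. Matching.* For $c\in\mathcal C$, let $\Pi^c$ be the matrix from Lemma 3(b). Together these matrices cost at most $4Lh^2$.

Let $\varrho_l(c)\le\mu_l(c)$ and $\bar\varrho_j(c)\le\bar\mu_j(c)$ be the row and column weights that $\Pi^c$ leaves unused. Their combined total is $\|F_c-\bar F_c\|_1$. Match them by

$$\tilde\Pi^c_{lj}=\frac{\varrho_l(c)\,\bar\varrho_j(c)}{\max\{\sum_i\varrho_i(c),\sum_i\bar\varrho_i(c)\}}.$$

By Cauchy–Schwarz and (15) with $j=4$, the matrices $\tilde\Pi^c$ together cost at most

$$2\sum_{c\in\mathcal C}\sum_l\big(\varrho_l(c)|\theta_l-c|^2+\bar\varrho_l(c)|\bar\theta_l-c|^2\big)\le4\sqrt{EL(8D)^4}\le C_DL/m^2 .$$

The matrix $\Pi^c+\tilde\Pi^c$ has mass $\min\{\sum_l\mu_l(c),\sum_l\bar\mu_l(c)\}$. Their sum over $c\in\mathcal C$ has row and column sums at most one. By (16) and (18), its mass is at least $L-\frac14-|\mathcal C|\eta_1\ge L-\frac12$. Lemma 3(a) gives $d\le C_D/m$. ∎

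We now finish Statement 3. If $n\ge C_0^L$, then $t=L$ and Statement 1 suffices. Otherwise $n^{-1/(2L)}\ge C_0^{-1/2}$. It is then enough to bound the risk by $C_D\min\{1,1/m_*\}$, where $m_*=t/\log(eL/t)$. If $m<4$, this holds because $\mathbb E\,d(x(1),\theta^o)^2\le1$.

Suppose $m\ge4$. The lifted filter keeps at least $\sqrt n$ times. Fix one of them, $k_0$, and put

$$\alpha^o_l=\mathbb EG(x_l(k_0)),\qquad w_l(k)=G(x_l(k))-\alpha_l^o.$$

Comparing both terms of $w_l(k)$ with $G(\theta_l^o)$ and using (8) gives $\mathbb E|w_l(k)|^2\le8$. At every kept time, $\|\psi(k)^{-1}-\psi(k_0)^{-1}\|\le2D\kappa/J$. So (A2) and (8) give $|\mathbb Ew_l(k)|^2\le8D^2/J^2$. Splitting into variance and squared bias, and using independence,

$$\mathbb E|\xi_I|^2\le8^{|I|}\big(n^{-1/2}+D^2/J^2\big)\le5D^2\,8^{|I|}\,n^{-1/(2D^2)}.$$

Since $(1+8/b^2)^L\le e^{8m}$, the variable $X=\Xi_b+1/n$ satisfies $\mathbb EX^2\le W^{C_D}n^{-1/(2D^2)}$. The set $\alpha^o$ is admissible, so it and the selected set both have discrepancy at most $X$. Lemma 5 yields

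$$(\mathbb E\,d^2)^{1/2}\le C_D/m+W^{C_D}n^{-1/(4D^2)}. \tag{19}$$

The function $x\log(eL/x)$ increases on $(0,L]$. For $m=\lfloor c_Dm_*\rfloor$ with $c_D\le1$, it follows that

$$\log W\le c_D\big(2+\log(1/c_D)\big)\log n .$$

For sufficiently small $c_D$, the last term of (19) is therefore at most $1/W\le1/m$. Finally, $m\ge c_Dm_*/2$. ∎

### D. Proof of Theorem 3

By rescaling, assume that the noise has density $p$.

On $\mathbb R$, $\phi(y)$ is bounded below by a positive multiple of $(1+y^2)^{-1}$. On $\mathbb C$, $|\phi(z)|\le Ce^{|\operatorname{Im}z|}/(1+|z|^2)$. Also $1+y^2\le2(1+|\zeta|^2)(1+|y+\zeta|^2)$. Hence there is a constant $\ell_D$ such that

$$|p(y+\zeta)|\le e^{\ell_D(1+|\zeta|)}p(y),\qquad y\in\mathbb R^D,\ \zeta\in\mathbb C^D. \tag{20}$$

For real $\zeta$, this also gives $p(y+\zeta)\ge e^{-\ell_D(1+|\zeta|)}p(y)$.

**Lemma 6.** *Let $N\ge M\ge1$, $a\in\mathbb R^D$, $w\ge1$ and $\Lambda\ge\exp(\ell_D(1+|a|e^w))$. Take $N$ independent vectors of density $p$. For $j\le M$, shift the $j$-th by $\zeta_j(\varphi)=a\cos((2\pi j+\varphi)/M)$, and then shuffle all $N$ uniformly. Let $f_\varphi$ be the resulting density with respect to $p^{\otimes N}$. Then, in $L^2(p^{\otimes N})$,*

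$$\|f_0-f_\pi\|\le5e^{-Mw}(1+\Lambda^2M/N)^{M/2}.$$

*Proof.* Write $p(y-\zeta_j(\varphi))/p(y)=1+g_j(y)$. Then $f_\varphi$ is the average of $\prod_j(1+g_j(y_{\iota(j)}))$ over injections $\iota:[M]\to[N]$. This expression is entire in $\varphi$. It is also $2\pi$-periodic, because adding $2\pi$ permutes the shifts cyclically.

Let $|\operatorname{Im}\varphi|\le Mw$, so that $|\zeta_j(\varphi)|\le|a|e^w$. Analytic continuation from real shifts gives $\int g_jp=0$. Together with (20), this gives $\|g_j\|\le\Lambda$.

Expand the product over subsets $I\subseteq[M]$. If $|I|=i$, the term for $I$ is an average of $\binom Ni$ functions, one for each image $\iota(I)$, each of norm at most $\Lambda^i$. Functions with different images are orthogonal, since the $g_j$ are centered. Therefore

$$\|f_\varphi\|^2\le\sum_{i=0}^M\binom Mi^2\frac{\Lambda^{2i}}{\binom Ni}\le\sum_{i=0}^M\binom Mi\Big(\frac{\Lambda^2M}N\Big)^i=(1+\Lambda^2M/N)^M=:V^2 .$$

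Shifting the contour to $\operatorname{Im}\varphi=\pm Mw$ shows that the $j$-th Fourier coefficient of $\varphi\mapsto f_\varphi$ has norm at most $Ve^{-Mw|j|}$. Only odd $j$ contribute to $f_0-f_\pi$. Its norm is thus at most $4Ve^{-Mw}/(1-e^{-2})\le5Ve^{-Mw}$. ∎

*The two hypotheses.* Let $R>0$, let $qM\le L$, and let $e_1$ be the first unit vector. For $\varphi\in\{0,\pi\}$, the set $\theta^\varphi$ consists of $q$ copies of the block

$$\{R\cos((2\pi j+\varphi)/M)\,e_1:\ j\in[M]\},$$

together with $L-qM$ copies of $2Re_1$.

In decreasing order, the $j$-th elements of the two blocks have first coordinates $R\cos((j-1)\pi/M)$ and $R\cos(j\pi/M)$, in some order. These gaps sum to $2R$. The monotone matching is optimal on a line, so $d(\theta^0,\theta^\pi)\ge2qR/L$.

Suppose the two laws of the data are within total variation distance $1/2$. Then, under one of them, the estimation error is at least $d(\theta^0,\theta^\pi)/2$ with probability at least $1/4$. In that case

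$$\mathcal E\ge qR/(2L). \tag{21}$$

**Statement 1.** Take $q=1$, $M=N=L$, $\Lambda=e^{2\ell_D}$ and

$$R=(100\Lambda^3)^{-1/2}\Big(\sum_k\|\psi(k)\|^{2L}\Big)^{-1/(2L)}.$$

The vector $a_k=R\psi(k)e_1$ has norm at most $1/10$. If $a_k=0$, the two laws at time $k$ agree. Otherwise apply Lemma 6 with $w=\log(1/|a_k|)$. Since $f_0\ge\Lambda^{-L}$, the $\chi^2$ divergence at time $k$ is at most $25(2\Lambda^3|a_k|^2)^L$.

Summing over $k$ bounds the Kullback–Leibler divergence of the data by $25\cdot50^{-L}\le1/2$. Pinsker's inequality and (21) prove the statement.

**Statement 2.** Let $A$ be a large constant depending only on $D$. If $L\le A\log n$, then $t\ge L/A$. Hence $\rho(n,L)\le A\log(eA)\,n^{-1/(2L)}/L$, and Statement 1 suffices.

Suppose $L>A\log n$. Take

$$M=\lceil4\log(nL)\rceil,\qquad q=\lfloor L/M\rfloor,\qquad R=\frac{\log q}{8e\ell_D\kappa},\qquad\Lambda=q^{1/4}.$$

For sufficiently large $A$, we have the following bounds.

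- If $L\le n$, then $M\le10\log n$ and $q\ge(eL/\log n)^{1/2}$.
- If $L>n$, then $M\le10\log L$ and $q\ge\sqrt L$.

In both cases $q\ge\sqrt A$ and

$$(\log q)/M\ge\rho(n,L)/20. \tag{22}$$

Enlarging $A$, we may assume that $\exp(\ell_D(1+e\kappa R))=e^{\ell_D}q^{1/8}\le\Lambda$ and that $q-1\ge8\Lambda^3$.

Fix a time $k$, and pass from $\theta^0$ to $\theta^\pi$ one block at a time. During one such change, each of the $(q-1)M$ observations in the other blocks has density at least $p/\Lambda$. It can therefore be generated by drawing from $p$ with probability $1/\Lambda$, and from a residual law otherwise.

The number $B$ drawn from $p$ is binomial with mean at least $8\Lambda^2M$. By Chernoff's bound, $\mathbb P(B<\Lambda^2M)\le e^{-M}$.

Condition on which observations are drawn from $p$, and on the values of all remaining observations outside the changing block. The observed set is then a function of the shuffled vector in Lemma 6, with $N=M+B$ and $a=R\psi(k)e_1$. If $B\ge\Lambda^2M$, that lemma with $w=1$ bounds the conditional total variation distance by

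$$\tfrac52e^{-M}2^{M/2}\le3e^{-M/2}.$$

So one change contributes at most $4e^{-M/2}$. Summing over $q$ blocks and $n$ times bounds the total variation distance of the data by

$$4nq\,e^{-M/2}\le4/(nL)\le1/2.$$

Since $q\ge L/(2M)$, (21) gives $\mathcal E\ge R/(4M)$. Now apply (22). ∎

### E. Proof of Corollary 1

For the upper bound, put $a=\sqrt{t/(2D)}$. The event $\|\psi(k)-(a+1)I\|_F\le1$ implies $\|\psi(k)^{-1}\|\le1/a$. Bounding the Gaussian density on this ball shows that the event has probability at least $c_De^{-Da^2}=c_De^{-t/2}$.

For $n\ge C_D$, with probability at least $0.99$ it occurs at least $n_1=\lceil c_Dne^{-t/2}/2\rceil\ge n^{1/3}$ times. Since $t\le L$, we have $n_1^{-1/(2L)}\le C_Dn^{-1/(2L)}$. Also $\min\{L,\log n_1\}\ge t/3$. Hence $\rho(n_1,L)\le C_D\rho(n,L)$. Apply Statement 3 of Theorem 2 to $n_1$ of these times, with $\kappa=1/a$.

For the lower bound, $\mathbb E\|\psi(k)\|^{2L}\le(C_DL)^L$. By Markov's inequality and a Gaussian tail bound, with probability at least $0.95$,

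$$\sum_k\|\psi(k)\|^{2L}\le40n(C_DL)^L\qquad\text{and}\qquad\max_k\|\psi(k)\|\le C_D\sqrt{\log n}.$$

Apply Statement 1 of Theorem 3 if $t=L$, and Statement 2 if $t=\log n$. ∎
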